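# Efficient estimation of conditional covariance matrices in one pass with nearly optimal memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $\mathrm{Cov}(E[X|Y])$, for bounded $X$, from $n$ independent observations that are read only once. Either $Y$ is real with an arbitrary law and the inverse regression curve has $L^2$-smoothness $s$ in the quantile scale, or $Y$ has a density bounded above and below on $[0,1]^d$ and the curve has $L^2$-smoothness $sd$. For $1/4<s\le1/2$ we construct an asymptotically efficient estimator that stores $n^{1/(2s)-1}$ numbers, up to a power of $\log n$. For $s\ge 1/2$ the memory is therefore polylogarithmic. When $Y$ has a bounded density on the cube, each number needs $O(\log n)$ bits, and we prove that the exponent of the number of bits cannot be lowered.

## 1 Introduction

Let $X\in\mathbb R^p$ be a vector of predictors and $Y$ a response. Nonparametric regression of $Y$ on $X$ requires very large samples when $p$ is large. Sliced inverse regression (Li, 1991) avoids this through the model
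$$Y=\phi(v_1^\top X,\dots,v_J^\top X,\epsilon),\qquad J\ll p,$$
whose directions are recovered, under a linearity condition on $X$, from the matrix
$$\mathrm{Cov}(E[X|Y])=E\big[E[X|Y]E[X|Y]^\top\big]-E[X]E[X]^\top .$$

This matrix has been estimated by slicing (Hsing & Carroll, 1992) and by kernels (Zhu & Fang, 1996). Loubes, Marteau, Solís & Da Veiga (2011), building on Laurent (1996) and Da Veiga & Gamboa (2013), gave an asymptotically normal estimator whose quadratic risk attains the semiparametric Cramér–Rao bound. Their theorem concerns joint densities that lie in an ellipsoid and are bounded above and below on a box. Other estimators with the efficient variance are due to Klein & Rochet (2023), Da Veiga et al. (2023) and Dette & Han (2026).

The weakest smoothness conditions come from work on the expected conditional covariance. For a Hölder curve of order $sd$ in dimension $d$, efficiency is possible when $s>1/4$ (Robins et al., 2008; Liu et al., 2017; Newey & Robins, 2018; McClean et al., 2024). The rate $n^{-1/2}$ is unattainable when $s<1/4$ (Robins et al., 2009).

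These efficient estimators keep either the sample or a series expansion. A series cut after $K$ terms leaves a bias of order $K^{-2s}$, so more than $n^{1/(4s)}$ coefficients are kept. Online procedures with a fixed number of slices (Cai, Li & Zhu, 2020) use little memory, but estimate a sliced substitute for the matrix.

In this paper we show that both conclusions of the main theorem of Loubes et al. hold, throughout the range $s>1/4$, for an estimator that reads the data once and stores far less. We also prove that its memory is optimal up to logarithmic factors. Ignoring such factors, the comparison is as follows.

| Smoothness | Coefficients in a series estimator | Memory needed and sufficient |
|---|---|---|
| $1/4<s<1/2$ | $n^{1/(4s)}$ | $n^{1/(2s)-1}$ |
| $s=1/3$ | $n^{3/4}$ | $n^{1/2}$ |
| $s\ge1/2$ | $n^{1/(4s)}$ | $1$ |

The last line includes the isotropic Sobolev densities allowed by Loubes et al. Our logarithmic factors are large and have not been optimized. The results concern powers of $n$, with $p$ and $d$ fixed.

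To our knowledge, the memory required for efficient estimation of this matrix had not been determined. The closest results treat regression functions (Quan & Lin, 2024), collision probabilities (Crouch et al., 2016) and uniformity testing (Diakonikolas et al., 2019; Canonne & Yang, 2024). The exponent in our Theorem 2 also appears in distributed signal detection (Szabó, Vuursteen & van Zanten, 2023).

Section 2 decomposes the functional into a linear part and a sum of quadratic parts. Section 3.1 gives the assumptions, and Section 3.2 the efficiency theorem and the lower bounds. Section 4 explains how a quadratic part is estimated with little memory. The proofs are in Section 5 and the supporting lemmas in Section 6.

## 2 Methodology

Let $Z_t=(X_t,Y_t)$, $1\le t\le n$, be independent copies of $Z=(X,Y)$, with law $P$. The sample size is known in advance. Put $m_i(y)=E[X^{(i)}|Y=y]$ and
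$$T_{ij}(P)=E[m_i(Y)m_j(Y)],$$
$$H_{ij}(x,y)=x^{(i)}m_j(y)+x^{(j)}m_i(y)-m_i(y)m_j(y),\qquad C_{ij}(P)=\mathrm{Var}\,H_{ij}(Z).$$
The function $H_{ij}-T_{ij}$ is the efficient influence function, and $C_{ij}$ is the Cramér–Rao bound (Loubes et al., 2011, Theorem 2).

Both $T_{ij}$ and $H_{ij}$ are differences of the diagonal quantities attached to $(X^{(i)}+X^{(j)})/2$ and $(X^{(i)}-X^{(j)})/2$. We define the estimator by the same difference. It is thus enough to treat a scalar $X$, for which we write $m$, $T$ and $H$.

We consider two cases. In both, $\|\cdot\|$ is the norm of $L^2(P_Y)$, and a *level* is a number $\lambda\in\{1,2^d,4^d,\dots\}$.

**Real case.** Here $d=1$ and $Y$ has an arbitrary distribution function $F$. Draw independent uniform variables $V_t$ and set
$$U_t=F(Y_t-)+V_t\,(F(Y_t)-F(Y_t-)).$$
Then $U_t$ is uniform and $Y_t=F^{-1}(U_t)$ almost surely. The order of the $U_t$ is almost surely the lexicographic order of the pairs $(Y_t,V_t)$.

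The estimator will use the responses only through this order. In describing and analysing it, we therefore replace $Y$ by $U$, regarded as a point of the circle $\mathbb R/\mathbb Z$, and $m$ by $m\circ F^{-1}$. We put
$$R_\lambda g(y)=\int_0^\infty g(y+v)\,\lambda e^{-\lambda v}\,dv,\qquad \kappa=\sqrt3 .$$

**Cube case.** Here $Y\in[0,1]^d$. Let $\ell=\lfloor d/2\rfloor+1$, and cut the cube into $\lambda$ equal dyadic cells. Let $R_\lambda$ be the orthogonal projection in $L^2(P_Y)$ onto the functions that are polynomials of total degree less than $\ell$ on each cell. We put $\kappa=1$.

In both cases, set $D_1=R_1$ and $D_\lambda=\kappa(R_\lambda-R_{\lambda/2^d})$ for $\lambda>1$.

**Proposition 1** (Decomposition of $T$). *Let $\hat m$ be a fixed bounded function and $g=m-\hat m$. For every level $K$,*
$$T=E\big[2X\hat m(Y)-\hat m(Y)^2\big]+\|g\|^2,\qquad \|g\|^2=\sum_{\lambda\le K}\|D_\lambda g\|^2+\|g-R_Kg\|^2. \tag{1}$$
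*In particular $\|D_\lambda g\|\le\|g\|$, and $\|D_\lambda g\|\le\|g-R_{\lambda/2^d}\,g\|$ for $\lambda>1$.*

The first identity is the usual one-step expansion (Doksum & Samarov, 1995). We use it with a very coarse $\hat m$, so that $\|g\|^2$ cannot be neglected. The second identity writes $\|g\|^2$ as a sum of integrals of squares. Each integral can be sampled at a few points at a time, and the function $D_\lambda g$ is never stored.

## 3 Main Results

### 3.1 Hypothesis and Assumptions

Fix $1/4<s\le1/2$ and $L\ge1$, and put
$$\gamma=\frac1{2s}-1\in[0,1),\qquad B=(\log n)^3 .$$

**Assumption 1.** $X\in[-1,1]^p$.

**Assumption 2** (real case). For every $i$ and $\delta>0$, the function $\mu_i=m_i\circ F^{-1}$ satisfies
$$\iint_{u,v\in(0,1),\ |u-v|\le\delta}(\mu_i(u)-\mu_i(v))^2\,du\,dv\le L^2\delta^{1+2s}.$$

**Assumption 3** (cube case). The density of $Y$ takes values in $[1/L,L]$. For every $i$ and $v\in\mathbb R^d$, the $\ell$-th difference of $m_i$ with step $v$ has $L^2(dy)$-norm at most $L|v|^{sd}$ on the set where it is defined.

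We write $\mathcal P$ for the class defined by Assumptions 1 and 2, or for the class defined by Assumptions 1 and 3. Constants $c,C>0$ depend only on $p,d,s,L$, and $n$ is assumed large in terms of these parameters.

Smoother curves satisfy the assumptions with $s=1/2$. So does every curve of bounded variation in the real case, whatever the law of $Y$.

For comparison, let $f$ be a density of $(X^{(i)},X^{(j)},Y)$ that is bounded above and below on a box and lies in an isotropic Sobolev ball. The conditions of Loubes et al. then require an order above $3/4$. Since
$$|m_i(y+v)-m_i(y)|\le C\int|f(x,y+v)-f(x,y)|\,dx,$$
Assumptions 1 and 3 hold after rescaling, with $d=1$ and $s=1/2$. Ellipsoids in arbitrary bases, which those authors also allow, are not covered here.

An estimator *with $b$ bits and $r$ passes* reads $Z_1,\dots,Z_n$ in order, $r$ times, and keeps a state in a set of $2^b$ elements. The initial state is fixed. Each new state is a measurable function of the time, the previous state, the current observation and a random element $\zeta$ independent of the data. The output is a function of the last state and $\zeta$. The lower bounds thus allow free access to $\zeta$, whereas our one-pass estimator uses only fresh random numbers.

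We first count memory in *registers*. A register holds a coordinate of an observation, a variable $V_t$, a counter, a coefficient or a running sum.

### 3.2 Efficient Estimation of $T_{ij}(P)$

Let $k$ be the least level with $k\ge B^{20d}$. The preliminary estimator $\hat m$ uses the first $k^2$ observations.

- In the real case, divide them into $k$ groups of size $k$. In each group, take the value of $X$ at the first point following $y$ on the circle. Let $\hat m(y)$ be the average of these $k$ values.
- In the cube case, let $\hat m$ be the average of $X$ in each cell of level $k$, and zero in empty cells.

Given an integer $S\ge1$ and a level $K\le n/(40B)$, define
$$\hat T=\frac1{n-k^2}\sum_{t>k^2}\big(2X_t\hat m(Y_t)-\hat m(Y_t)^2\big)+\sum_{\lambda\le K}\hat\theta_\lambda. \tag{2}$$
Here $\hat\theta_\lambda$ is the estimator of $\|D_\lambda(m-\hat m)\|^2$ constructed in Section 4, and $S$ governs its memory. All terms are computed in parallel from the same observations.

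**Theorem 1.** *There is a constant $c_0$, depending only on $d$, with the following property. Let $n^\gamma(\log n)^{c_0}\le S\le n$, and let $K$ be the largest level not exceeding $\sqrt{nS}/B^{10}$. Then*
$$\sup_{P\in\mathcal P}E\Big(\hat T_{ij}-\frac1n\sum_{t=1}^nH_{ij}(Z_t)\Big)^2\le\frac C{n(\log n)^3}. \tag{3}$$
*Consequently, for every $P\in\mathcal P$,*
$$\sqrt n\,\big(\hat T_{ij}-T_{ij}(P)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,C_{ij}(P)\big),$$
*and*
$$\sup_{P\in\mathcal P}\Big|nE\big(\hat T_{ij}-T_{ij}(P)\big)^2-C_{ij}(P)\Big|\longrightarrow0 .$$
*The estimator is computed in one pass with at most $S(\log n)^{c_0}$ registers. A rounded version has the same properties and uses at most $S(\log n)^{c_0}$ bits. In the real case, this last assertion is restricted to responses in $[0,1]$ with density at most $L$.*

Once $S$ is chosen, the estimator depends neither on $s$ nor on $L$. The next theorem shows that the exponent $\gamma$ is necessary, and gives the rate attainable with less memory.

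**Theorem 2** (Risk under a memory constraint). *Let $\mathcal R_n(b)$ be the infimum of $\sup_{P\in\mathcal P}E(\tilde T-T_{ij}(P))^2$ over estimators with $b\ge1$ bits and one pass. Then*
$$\mathcal R_n(b)\ge c\,\varepsilon_n(b),\qquad\text{where }\ \varepsilon_n(b)=n^{-1}+(n^2b)^{-2s/(2s+1)} .$$
*In the cube case, $\mathcal R_n(b)\le(\log n)^{c_0}\varepsilon_n(b)$ whenever $b\ge(\log n)^{c_0}$.*

The two terms of $\varepsilon_n(b)$ are equal at $b=n^\gamma$. Hence $n\mathcal R_n(b)\to\infty$ if $b=o(n^\gamma)$. Reading the data a polylogarithmic number of times does not change this exponent.

**Theorem 3** (Several passes). *Let $s<1/2$. If $\tilde T_n$ uses $b_n\ge1$ bits and $r_n$ passes, with $r_nb_n\le n^\gamma/(\log n)^{17}$, then*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P\Big(|\tilde T_n-T_{ij}(P)|\ge\frac{c\log n}{\sqrt n}\Big)\ge\frac12 .$$

Both lower bounds remain true if $Y$ is known to be uniform on $[0,1]^d$.

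For the whole matrix, let $\bar X$ be the sample mean, $\hat{\mathbf T}=(\hat T_{ij})$ and $\mathbf H=(H_{ij})$. The operator $\mathrm{vech}$ lists the entries on and below the diagonal.

**Corollary 1.** *Under the conditions of Theorem 1,*
$$\sqrt n\,\mathrm{vech}\big(\hat{\mathbf T}-\bar X\bar X^\top-\mathrm{Cov}(E[X|Y])\big)\xrightarrow{\mathcal D}\mathcal N(0,\mathbf C),$$
*where $\mathbf C$ is the covariance matrix of $\mathrm{vech}\big(\mathbf H(Z)-XE[X]^\top-E[X]X^\top\big)$.*

## 4 Estimation of quadratic functionals

We condition on $\hat m$. At least $n/2$ observations remain. Each carries the *mark* $W_t=X_t-\hat m(Y_t)$, with $|W_t|\le2$ and $E[W_t|Y_t]=g(Y_t)$.

A *window* is a stretch of consecutive observations whose length is an independent Poisson variable. In the analysis we extend the sample to an infinite sequence, so that windows are always complete.

A *probe of level $\lambda$* is a random function $\xi$, built from one or two windows of total mean length at most $B\lambda$, with the following properties.

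**(P1)** $|\xi|\le B$. For a given $y$, the value $\xi(y)$ can be computed with $O(1)$ registers while the windows are read.

**(P2)** There are sets $A(y)$ such that $P(A(Y)\cap A(y)\ne\emptyset)\le B/\lambda$ for every $y$. Outside an event of probability at most $n^{-10}$, the value $\xi(y)$ equals a function of those observations in the windows whose response lies in $A(y)$.

We obtain probes from the following noisy evaluations $\eta_\lambda(y)$ of $R_\lambda g(y)$.

- **Real case.** Read a window of mean length $\lambda$. Let $\eta_\lambda(y)$ be the mark of its first point following $y$ on the circle, divided by $1-e^{-\lambda}$. An empty window gives zero.
- **Cube case.** Let $A$ be the cell of level $\lambda$ containing $y$. Take a basis of the polynomials of degree less than $\ell$ that is orthonormal for the uniform law on $A$. Multiply it by a constant depending on $d$ to obtain a vector $\varphi$ with $|\varphi|\le1$ on $A$. Read a window of mean length $\lambda\log^2n$. Starting from $a=0$, perform the update
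$$a\leftarrow a+\varphi(Y_t)\big(W_t-\varphi(Y_t)^\top a\big)$$
at each observation in $A$, making at most $\lceil\log^2n\rceil$ updates. Put $\eta_\lambda(y)=\varphi(y)^\top a$.

Set $\xi_1=\eta_1$ and, using two successive windows, $\xi_\lambda=\kappa(\eta_\lambda-\eta_{\lambda/2^d})$. Lemma 2 shows that $\xi_\lambda$ is a probe whose mean is essentially $D_\lambda g$.

Now let $\xi$ be any probe of level $\lambda\le n/(40B)$, with mean $\Delta(y)=E\xi(y)$. We wish to estimate $\|\Delta\|^2$. Let $Q\ge2$ be the largest power of two not exceeding $n/(20B\lambda)$. For $q=1,2,4,\dots,Q$, put
$$\tau_q=9B\sqrt{\frac{\log n}q},\qquad \chi_q(x)=\mathbf 1\{|x|>\tau_q\}\ \text{ if }q<Q,\qquad\chi_Q\equiv1 .$$

For each $q\in\{2,4,\dots,Q\}$, run $Q/q$ successive *rounds* on fresh observations. A round has three steps.

1. Store the responses of the next $S'=\min(S,\lambda)$ observations. These are the *anchors*.
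2. Read four groups of independent probes, of sizes $q,q,q,q/2$. At each anchor, compute the group averages $\bar\xi^{(1)},\dots,\bar\xi^{(4)}$.
3. Average over the anchors the quantity
$$\Gamma_q(y)=\bar\xi^{(1)}(y)\,\bar\xi^{(2)}(y)\,\Big[\chi_q\big(\bar\xi^{(3)}(y)\big)-\chi_{q/2}\big(\bar\xi^{(4)}(y)\big)\Big],$$
add the result to a running sum, and discard the anchors.

Let $\hat\theta^{(q)}$ be the average over the rounds, or zero if the sample runs out. The different values of $q$ are run in parallel, and we put $\hat\theta=\sum_q\hat\theta^{(q)}$. For the probe $\xi_\lambda$, this is the estimator $\hat\theta_\lambda$ in (2).

The thresholds assign large values of $\Delta$ to short rounds, which visit many anchors, and small values to long rounds, which reduce the noise. As a result, the error depends on $\Delta$ only through its $L^2$-norm.

**Theorem 4.** *The estimator $\hat\theta$ uses $O(S\log n)$ registers and satisfies*
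$$E\big(\hat\theta-\|\Delta\|^2\big)^2\le CB^8\Big(1+\frac\lambda S\Big)\Big(\frac{\|\Delta\|^2}n+\frac\lambda{n^2}\Big).$$

Several ingredients of this construction are known. Following a few sampled items through a stream goes back to Alon, Matias & Szegedy (1999). Separating contributions by magnitude is used by Indyk & Woodruff (2005) and, with windows of different lengths, by Acharya et al. (2019). The telescoping sums follow the multilevel Monte Carlo principle (Giles, 2008).

## 5 Proofs

**Proof of Proposition 1.** The first identity follows from $E[X\hat m(Y)]=E[m(Y)\hat m(Y)]$. In the cube case the projections are nested, and the second identity is Pythagoras' theorem.

In the real case, $R_\lambda$ multiplies the Fourier coefficient of frequency $x\in2\pi\mathbb Z$ by $\beta_\lambda=\lambda/(\lambda-\mathrm ix)$. Direct computation gives $1-|\beta_\lambda|^2=|1-\beta_\lambda|^2$ and
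$$|\beta_\lambda|^2-|\beta_{\lambda/2}|^2=\frac{3\lambda^2x^2/4}{(\lambda^2+x^2)(\lambda^2/4+x^2)}=3\,|\beta_\lambda-\beta_{\lambda/2}|^2 .$$
Summing over the levels and applying Parseval's identity gives (1). The last inequality follows by comparing (1) at two consecutive levels. ∎

**Proof of Theorem 1.** We take $X$ scalar. At first, $S\ge1$ and $K\le n/(40B)$ are arbitrary. Write $\bar H=n^{-1}\sum_tH(Z_t)$, and let $\hat L$ be the first term of (2).

*The linear part.* We have
$$2X\hat m(Y)-\hat m(Y)^2-H(Z)=-2g(Y)\big(X-m(Y)\big)-g(Y)^2 .$$
Given $\hat m$, this variable has mean $-\|g\|^2$ and absolute value at most $6|g(Y)|$. Omitting the first $k^2$ observations changes $\bar H$ by $O(k^2/n)$. Therefore
$$E\big(\hat L+\|g\|^2-\bar H\big)^2\le C\Big(\frac{E\|g\|^2}n+\frac{k^4}{n^2}\Big). \tag{4}$$

*The quadratic part.* Condition on $\hat m$, and let $\Delta_\lambda=E\xi_\lambda$. By Lemma 2, $\|\Delta_\lambda-D_\lambda g\|\le1/n$, so the squared norms of these functions differ by at most $5/n$.

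Proposition 1 and Lemma 1 give $\|D_\lambda g\|^2\le\min(\|g\|^2,Ck\lambda^{-2s})$. Since $s\le1/2$, for $\lambda\le K$ we get
$$\frac{\lambda\|D_\lambda g\|^2}{Sn}\le CkK^{-2s}\,\frac K{Sn}\le C\Big(k^2K^{-4s}+\frac{K^2}{Sn^2}\Big).$$
The remainder in (1) is at most $CkK^{-2s}$. Apply Theorem 4 at each of the $O(\log n)$ levels and use Minkowski's inequality. This yields
$$E\Big[\Big(\sum_{\lambda\le K}\hat\theta_\lambda-\|g\|^2\Big)^2\Bigm|\hat m\Big]\le CB^9\Big(\frac{\|g\|^2}n+\frac K{n^2}+\frac{K^2}{Sn^2}+k^2K^{-4s}\Big).$$
By Lemma 1 and the choice of $k$, we have $E\|g\|^2\le CB^{-10}$ and $k^2\le CB^{40d}$. Together with (4), this gives
$$E(\hat T-\bar H)^2\le\frac C{nB}+CB^9\Big(\frac K{n^2}+\frac{K^2}{Sn^2}+B^{40d}K^{-4s}\Big). \tag{5}$$

*Choice of the parameters.* Define $c_0$ by $(\log n)^{c_0}=B^{60+80d}$, and take $S$ and $K$ as in the statement. Then
$$K\le nB^{-10},\qquad K^2/S\le nB^{-20},\qquad K^{-4s}\le CB^{20}(nS)^{-2s}.$$
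Moreover $(nS)^{2s}\ge nB^{30+40d}$, because $2s(1+\gamma)=1$ and $2s>1/2$. Thus (5) implies (3). The two limits follow from (3), since $\bar H$ is an average of independent bounded variables with mean $T$.

*Memory.* The preliminary estimator needs $O(k^2)$ registers, and the quadratic parts need $O(S\log^2n)$.

To count bits, round the stored values of $X$ and $\hat m$, the marks, the coefficients $a$, the probe values and the summands of $\hat L$ towards zero, on a dyadic grid with mesh of order $n^{-5}$. Round stored responses down to the same grid. Every register then takes polynomially many values, and so needs $O(\log n)$ bits. Lemma 1 and (4) are unaffected.

In the cube case, rounding preserves the cells. The matrices $I-\varphi\varphi^\top$ are contractions, so the updates do not amplify rounding errors. Also, $\varphi$ has Lipschitz constant $O(\lambda^{1/d})$ on a cell. A probe therefore changes by at most $n^{-2}$. It still satisfies (P1) and (P2), and its mean is within $1/n$ of $D_\lambda g$. This is all that was used above.

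In the real case, the same argument handles the rounding of marks and probe values. If $Y$ has density at most $L$ on $[0,1]$, rounding the responses preserves all comparisons outside an event of probability $O(n^{-3})$. Since $|\hat T|\le CB^3$, that event contributes negligibly.

Thus (5) holds for the rounded estimator, which uses $O(S\log^3n+k^2\log n)\le S(\log n)^{c_0}$ bits. ∎

**Proof of Theorem 2.**

*Upper bound.* Take $S=\lfloor\min(n^\gamma,b(\log n)^{-c_0})\rfloor$. Let $K$ be the largest level not exceeding $(n^2S)^{1/(4s+2)}$, so that $K\le n^{1/(4s)}\le n/(40B)$. The rounded estimator uses at most $b$ bits. By (5), its risk is at most
$$CB^{9+40d}(n^2S)^{-2s/(2s+1)}\le CB^{39+80d}\,\varepsilon_n(b)\le(\log n)^{c_0}\varepsilon_n(b).$$

*The hypotheses.* For the lower bound, let $Y$ be uniform, and let all coordinates of $X$ equal one variable with values $\pm1$, again denoted by $X$. Le Cam's two-point bound for the constant curves $1/2$ and $1/2+1/(4\sqrt n)$ gives $\mathcal R_n(b)\ge c/n$. We may therefore assume $b\le n^\gamma$.

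Let $K$ be the $d$-th power of an integer, and cut $[0,1]^d$ into $K$ equal cubes. Fix a nonzero smooth function $\psi$, supported inside the unit cube, with $|\psi|\le1$. Let $\psi_l$ be its rescaled copy on cube $l$, and put $h=c_1K^{-s}$ with $c_1\le1/3$.

For $\omega\in\{-1,1\}^K$, the $\ell$-th differences of $h\sum_l\omega_l\psi_l$ are bounded by
$$Ch\min(1,K^{1/d}|v|)^\ell\le Cc_1|v|^{sd}.$$
For small $c_1$, these curves satisfy Assumption 3, and also Assumption 2 when $d=1$. Each has $T=h^2\int\psi^2$. We compare them with the law $P_0$ for which $m=0$.

Let $P_\omega$ be the law with $m=h\omega_l$ on cube $l$. Multiplying $X$ by an auxiliary random sign with conditional mean $\sum_l\psi_l(Y)$ turns $P_\omega$ into the smooth alternative above, and leaves $P_0$ unchanged. This operation needs no memory. It therefore suffices to bound the ability to distinguish $P_0^{\otimes n}$ from
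$$\mathbb Q=2^{-K}\sum_\omega P_\omega^{\otimes n}.$$
We do this for each fixed value of $\zeta$, so the procedure may be assumed deterministic.

*Information gained in one step.* Let $M_t$ be the state after $t$ observations. Under $\mathbb Q$ and given $M_{t-1}$, the density of $Z_t$ with respect to $P_0$ is $1+hx\,E[\omega_l|M_{t-1}]$ on cube $l$. We use data processing, the chain rule for the Kullback–Leibler divergence, and the inequality $\mathrm{KL}\le\chi^2$. They give
$$\mathrm{KL}\big(\mathcal L_{\mathbb Q}(M_n)\,\|\,\mathcal L_{P_0}(M_n)\big)\le\frac{h^2}K\sum_{t=0}^{n-1}E_{\mathbb Q}\big|E[\omega|M_t]\big|^2 . \tag{6}$$

This step follows the approach of Diakonikolas et al. (2019). Bounding each summand by $Cb$ would give only the exponent $\gamma/2$. We gain a further factor $nh^2/K$, in the spirit of the strong data processing inequalities of Braverman et al. (2016).

*Information held in the state.* Condition on $\mathbf Y=(Y_1,\dots,Y_n)$, and let $N$ be the largest number of responses in a cube. Put $G=E[\omega|Z_1,\dots,Z_t]$. Its coordinates are conditionally independent, and Lemma 4 gives
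$$E[e^{\langle x,G\rangle}|\mathbf Y]\le e^{4h^2N|x|^2},\qquad x\in\mathbb R^K .$$
Suppose that a state has conditional probability $\pi>0$, and let $u$ be the conditional mean of $G$ given that state. Jensen's inequality gives $\langle x,u\rangle\le4h^2N|x|^2+\log(1/\pi)$. Optimizing over $x$, we find $|u|^2\le16h^2N\log(1/\pi)$.

The entropy of $M_t$ is at most $b\log2$, and $E[\omega|M_t]=E[G|M_t]$. Averaging and using Jensen's inequality again,
$$E_{\mathbb Q}\big|E[\omega|M_t]\big|^2\le16h^2b\,EN .$$
The counts $N_l$ in the cubes are binomial, so
$$EN\le\log\sum_lEe^{N_l}\le\log K+2n/K. \tag{7}$$

Take for $K$ the least $d$-th power that is at least $(n^2b)^{1/(4s+2)}$. Then $K\le Cn^{1/(4s)}$, hence $EN\le3n/K$. The divergence in (6) is at most $48n^2h^4b/K^2\le1$. By Pinsker's inequality and Le Cam's bound, the risk is at least
$$ch^4\ge c\,(n^2b)^{-2s/(2s+1)}. \qquad ∎$$

**Proof of Theorem 3.** We use the following result of Hadar, Liu, Polyanskiy & Shayevitz (2019).

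> Two parties receive $\sigma',\sigma''\in\{-1,1\}^K$. The pairs $(\sigma'_l,\sigma''_l)$ are independent, with uniform marginals and correlation $\rho$. Let $\Pi_\rho$ be the law of the transcript of an interactive protocol exchanging at most $j$ bits, in any number of rounds. Then $\mathrm{KL}(\Pi_\rho\|\Pi_0)\le\rho^2j$.

Keep the hypotheses of the preceding proof, and write $r=r_n$, $b=b_n$. Now let $K$ be the largest $d$-th power not exceeding $(\sqrt n/\log n)^{1/(2s)}$, so that $h^2\asymp\log n/\sqrt n$. It is enough to show that the laws of the final state under $\mathbb Q$ and $P_0^{\otimes n}$ are at total variation distance $o(1)$, uniformly over deterministic procedures.

To a partition of $\{1,\dots,n\}$ into intervals, associate the law in which an independent $\omega$ is drawn for each interval. The trivial partition gives $\mathbb Q$.

*Splitting one interval.* Split an interval $I$ into two consecutive intervals $I'$ and $I''$. Condition on all responses and on the observations outside $I$. Let $N_I$ be the largest number of responses from $I$ in one cube.

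Let $\nu'_l$ be the law of the signs $X_t$ with $t\in I'$ and $Y_t$ in cube $l$. Let $G'_l$ be the posterior mean of $\omega_l$ given these signs. Define $\nu''_l$ and $G''_l$ in the same way for $I''$.

By Bayes' formula, the law of the first family of signs given $\omega_l$ is $(1+\omega_lG'_l)\nu'_l$. The joint law of the two families is therefore $(1+G'_lG''_l)\,\nu'_l\otimes\nu''_l$ before the split, and $\nu'_l\otimes\nu''_l$ after it. In both cases, different cubes are independent.

Put $\rho=\min(1,64h^2N_I\log n)$ and $\tilde G=G\,\mathbf 1\{|G|\le\sqrt\rho\}$. By Lemma 4, each $\tilde G$ is centred and differs from $G$ with probability at most $2n^{-4}$.

Let the first party draw its signs from $(1+\sigma'_l\tilde G'_l/\sqrt\rho)\nu'_l$, and let the second party proceed likewise. With correlation zero, this produces exactly the law after the split. With correlation $\rho$, it produces
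$$\bigotimes_l(1+\tilde G'_l\tilde G''_l)\,\nu'_l\otimes\nu''_l,$$
which is within $2Kn^{-4}\le2n^{-3}$ of the law before the split in total variation.

The parties can run the estimator by exchanging its state at the splitting time and at the end of each pass. This takes $2rb$ bits, and the transcript contains the final state. We fix the auxiliary randomness and apply the quoted result with Pinsker's inequality. The split changes the law of the final state by at most $\rho\sqrt{rb}+2n^{-3}$. After averaging over the responses as in (7), this bound becomes
$$64h^2\sqrt{rb}\,\log n\,\big(\log K+2|I|/K\big)+2n^{-3}. \tag{8}$$

*Summing over the splits.* Bisect intervals until every length is at most $n_0=K/\log^3n$. There are $O(n/n_0)$ splits, and the split intervals have total length $O(n\log n)$. The sum of the bounds (8) is at most
$$C\,\frac{nh^2}K\sqrt{rb}\,\log^5n+o(1)\le C\sqrt{rb\,n^{-\gamma}}\,\log^8n+o(1)=o(1).$$

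Finally, consider an interval of length $j\le n_0$. The divergence of its mixture from $P_0^{\otimes j}$ satisfies
$$1+\chi^2=E\Big(1+\frac{h^2\langle\omega,\omega'\rangle}K\Big)^j\le\exp\Big(\frac{j^2h^4}{2K}\Big),$$
where $\omega'$ is an independent copy of $\omega$. The product over the final intervals is at most $\exp(nn_0h^4/(2K))$, which tends to $1$. The last law is therefore at distance $o(1)$ from $P_0^{\otimes n}$, and the triangle inequality completes the proof. ∎

**Proof of Corollary 1.** We have
$$\bar X\bar X^\top=\bar XE[X]^\top+E[X]\bar X^\top-E[X]E[X]^\top+O_P(1/n).$$
Combine this with (3) and the multivariate central limit theorem. ∎

**Proof of Theorem 4.** By (P1), each anchor needs $O(1)$ registers. There are $O(\log n)$ values of $q$, which gives the memory bound.

For a given $q$, the anchors consume at most $\lambda Q/2\le n/40$ observations. The windows consume a Poisson number of observations, with mean at most $4QB\lambda\le n/5$. The sample therefore runs out with probability at most $e^{-cn}$. Since $|\Gamma_q|\le B^2$, we may work with the infinite sequence. The rounds are then independent and identically distributed, and the anchors are independent of the probes.

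*Mean.* Let $\pi_q(y)$ be the expectation of $\chi_q$ at the average of $q$ probes evaluated at $y$. By independence of the four groups,
$$E\Gamma_q(y)=\Delta(y)^2\big(\pi_q(y)-\pi_{q/2}(y)\big).$$
We have $\pi_Q=1$, and $\pi_1=0$ because $\tau_1>B$. The sum over $q$ telescopes, so $E\hat\theta=\|\Delta\|^2$.

*Variance.* Conditioning on the probes shows that the result of one round has variance at most
$$\frac1{S'}\int E\Gamma_q^2\,dP_Y+\iint\mathrm{Cov}\big(\Gamma_q(y),\Gamma_q(y')\big)\,dP_Y(y)\,dP_Y(y').$$

The subsequences of a window that fall in disjoint sets are independent, because its length is Poisson. A round contains at most $n$ probes. By (P2), the covariance is therefore $O(B^4n^{-9})$ when $A(y)\cap A(y')=\emptyset$.

For the other pairs, bound the covariance by $\frac12\big(E\Gamma_q(y)^2+E\Gamma_q(y')^2\big)$. By (P2), their total contribution is at most $(B/\lambda)\int E\Gamma_q^2\,dP_Y$.

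Since $1/S'\le(1+\lambda/S)/\lambda$, Lemma 3 bounds the variance of a round by
$$\frac{CB^5}{\lambda q}\Big(1+\frac\lambda S\Big)\Big(\|\Delta\|^2+\frac1Q\Big).$$
There are $Q/q$ rounds, and $\lambda Q\ge n/(40B)$. Hence
$$\mathrm{Var}\,\hat\theta^{(q)}\le CB^7\Big(1+\frac\lambda S\Big)\Big(\frac{\|\Delta\|^2}n+\frac\lambda{n^2}\Big).$$
Minkowski's inequality over the $O(\log n)$ values of $q$ gives the result. ∎

## 6 Technical Results

**Lemma 1** (The preliminary estimator). *The function $g=m-\hat m$ satisfies $E\|g\|^2\le Ck^{-1/(2d)}$. Moreover, $\|g-R_\lambda g\|^2\le Ck\lambda^{-2s}$ for every level $\lambda$.*

*Proof.* In the real case, put $w(v)=\|m(\cdot+v)-m\|^2$. Wrapping around the circle contributes at most $4v$ to $w(v)$, and $w\le4$. Since $s\le1/2$, Assumption 2 gives $\int_0^\delta w\le C\delta^{1+2s}$ for all $\delta>0$. Jensen's inequality and integration by parts yield
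$$\|m-R_\lambda m\|^2\le\int_0^\infty\lambda e^{-\lambda v}w(v)\,dv\le C\lambda^{-2s}. \tag{9}$$

The function $\hat m$ is an average of step functions that are bounded by $1$ and have at most $k$ jumps. Thus $\|\hat m(\cdot+v)-\hat m\|^2\le4kv$, and $\|\hat m-R_\lambda\hat m\|^2\le4k/\lambda$. With (9), this proves the second assertion.

The distance from $y$ to the next point of a group has density $k(1-v)^{k-1}\le3ke^{-kv}$ on $[0,1]$. By the integral bound in (9), $\|E\hat m-m\|^2\le Ck^{-2s}$. Also $\mathrm{Var}\,\hat m(y)\le1/k$. The first assertion follows because $2s>1/2$.

In the cube case we use two standard consequences of Assumption 3, given by the Whitney and Marchaud inequalities (see DeVore & Popov, 1988). On the cells of level $\lambda$, piecewise polynomials of degree less than $\ell$ approximate $m$ in $L^2$ within $C\lambda^{-s}$. Piecewise constants approximate it within $C\lambda^{-1/(4d)}$, since $sd>1/4$.

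Let $N_A$ be the number of preliminary observations in a cell $A$ of level $k$. The mean squared error of $\hat m$ as an estimator of $E[X|Y\in A]$ is at most
$$E\frac2{N_A+1}\le\frac2{k^2P_Y(A)}.$$
Summing over the cells gives $E\|g\|^2\le2/k+Ck^{-1/(2d)}$.

If $\lambda\ge k$, then $R_\lambda\hat m=\hat m$ and $\|g-R_\lambda g\|^2\le C\lambda^{-2s}$. If $\lambda<k$, then $\|g-R_\lambda g\|^2\le4\le4k\lambda^{-2s}$. ∎

**Lemma 2** (The probes). *The function $\xi_\lambda$ is a probe of level $\lambda$, and $\sup_y|E\xi_\lambda(y)-D_\lambda g(y)|\le n^{-2}$.*

*Proof.* The total mean length of the windows is at most $2\lambda\log^2n\le B\lambda$.

In the real case, $|\xi_\lambda|\le11$. Computing $\eta_\lambda(y)$ only requires the closest point following $y$ seen so far, together with its mark. A window is a marked Poisson process on the circle. Hence, by periodicity of $g$,
$$E\eta_\lambda(y)=\frac1{1-e^{-\lambda}}\int_0^1g(y+v)\,\lambda e^{-\lambda v}\,dv=R_\lambda g(y).$$
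Let $A(y)$ be the arc starting at $y$ with length $\min(1,22\log n/\lambda)$. If it is the whole circle, (P2) is immediate. Otherwise each window misses it with probability at most $n^{-11}$, and (P2) follows.

In the cube case, each update increases $|a|$ by at most $2$. Thus $|\xi_\lambda|\le C\log^2n\le B$, and only $a$ and counters are stored. For (P2), take for $A(y)$ the cell of level $\max(1,\lambda/2^d)$ containing $y$. Its probability is at most $2^dL/\lambda$.

On a cell $A$ of level $\lambda$, put
$$\Sigma=E[\varphi(Y)\varphi(Y)^\top|Y\in A],\qquad a^*=\Sigma^{-1}E[\varphi(Y)W|Y\in A].$$
The density bounds give $cI\preceq\Sigma\preceq I$ and $|a^*|\le C$. On $A$ we have $R_\lambda g=\varphi^\top a^*$.

Given that $j$ updates are made, the mean of $a$ is $a^*-(I-\Sigma)^ja^*$. The number of observations of the window in $A$ is Poisson with mean at least $L^{-1}\log^2n$. Consequently
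$$|E\eta_\lambda(y)-R_\lambda g(y)|\le Ce^{-c\log^2n},$$
which proves the claim. ∎

**Lemma 3** (Second moment of $\Gamma_q$). *For every $y$ and $q\in\{2,4,\dots,Q\}$,*
$$E\Gamma_q(y)^2\le\frac{CB^4}q\Big(\Delta(y)^2+\frac1Q\Big).$$

*Proof.* We omit $y$. By independence of the groups,
$$E\Gamma_q^2\le\Big(\Delta^2+\frac{B^2}q\Big)^2\,P\Big(\chi_q(\bar\xi^{(3)})\ne\chi_{q/2}(\bar\xi^{(4)})\Big).$$
By Hoeffding's inequality, an average of $j$ probes is within $\tau_j/2$ of $\Delta$ with probability at least $1-2n^{-10}$. We distinguish three situations.

- Suppose that $|\Delta|>2\tau_{q/2}$, or that $q<Q$ and $|\Delta|<\tau_q/2$. The two indicators then agree except with probability $4n^{-10}$. Hence $E\Gamma_q^2\le CB^4n^{-10}\le CB^4/(qQ)$.
- Suppose that $q<Q$ and $\tau_q/2\le|\Delta|\le2\tau_{q/2}$. Then $B^2/q\le\Delta^2$, so $E\Gamma_q^2\le4\Delta^4\le32\tau_q^2\Delta^2$.
- Suppose that $q=Q$ and $|\Delta|\le2\tau_{Q/2}$. Then $E\Gamma_Q^2\le16\tau_Q^2\Delta^2+2B^4/Q^2$.

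Since $\tau_q^2\le CB^4/q$, the bound holds in each situation. ∎

**Lemma 4** (Posterior mean of a weakly observed sign). *Let $\omega$ be a uniform sign. Given $\omega$, let $X_1,\dots,X_N$ be independent signs with mean $h\omega$, where $0<h\le1/3$. Then $G=E[\omega|X_1,\dots,X_N]$ is symmetric, and*
$$Ee^{xG}\le e^{4h^2Nx^2}\qquad\text{for all }x\in\mathbb R .$$
*In particular, $P(|G|>u)\le2e^{-u^2/(16h^2N)}$ for $u>0$ and $N\ge1$.*

*Proof.* Put $\Xi=\sum_tX_t$ and $\alpha=\operatorname{artanh}h\le2h$. Bayes' formula gives $G=\tanh(\alpha\Xi)$. This variable is symmetric and satisfies $|G|\le\alpha|\Xi|$. Applying Hoeffding's lemma given $\omega$,
$$Ee^{xG}=E\cosh(xG)\le E\cosh(x\alpha\Xi)\le\cosh(x\alpha hN)\,e^{x^2\alpha^2N/2}\le e^{2x^2(h^2N+h^4N^2)} .$$
This proves the bound when $h^2N\le1$. When $h^2N>1$, use $|G|\le1$ to get $Ee^{xG}\le e^{x^2/2}$. The tail bound is Chernoff's inequality. ∎
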